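# Boundary element optimal control at degenerate scales: uniform convergence on convex polygons and wrong limits at reentrant corners

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate gradient-boundary element method for distributed Helmholtz control uses the real kernel of the multiple reciprocity method. This kernel depends on the unit of length, and its Galerkin matrix can be singular. We determine what the method computes at and near such breakdowns, for polygons, continuous elements of degree $l\geq1$, the untruncated kernel and exact integration. An error bound with constant one is proved for every wave number $k$, unit and mesh, with no stability assumption. On convex polygons the control converges uniformly over all units and bounded ranges of $k$, with order $h^{l+1/2}$ for smooth solutions. If $k^2$ is not a Dirichlet eigenvalue, this order is attained for suitable meshes and units. Under the same condition, every nonconvex polygon has meshes and a convergent sequence of units for which the method fails for generic data. For one reentrant corner we identify the wrong limit. One additional basis function per reentrant corner restores uniform convergence.

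*Keywords:* Optimal control; Helmholtz equation; Boundary element method; Multiple reciprocity method; Degenerate scale; Error estimate

## 1. Introduction

Boundary element methods for interior Helmholtz problems often use a real fundamental solution to avoid complex arithmetic. The multiple reciprocity method [14] produces such a kernel as a series. Li and Liu [11] combined it with conjugate gradients to solve distributed optimal control problems (CGM+MRBEM). Their error analysis treats the single-layer form as coercive. This form can, however, be singular even when the boundary value problem is well posed.

Earlier work on such breakdowns concerns the boundary integral equation itself. For the Laplace kernel there is one exceptional size of the domain, called the degenerate scale (see [18]). Kuo, Chen and Huang [10] and Chen, Kuo, Chung and Huang [6] determined spurious wave numbers of real Helmholtz kernels on the disc. Chen, Chen, Kuo and Liang [5] filtered them out by additional equations. Singular Galerkin matrices also occur in other Helmholtz discretizations (see [4]). For optimal control, Gaspoz, Kreuzer, Veeser and Wollner [8] proved general quasi-best approximation results in energy norms. They require a well-posed state equation and a nondegenerate discretization of it, and their constant tends to infinity as the discrete inf-sup constant tends to zero.

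We consider the problem of [11],

$$\min J(u,y)=\tfrac12\|y-y_z\|^2_{L^2(\Omega)}+\tfrac\gamma2\|u\|^2_{L^2(\Omega)},\tag{1.1}$$

$$\Delta y+k^2y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.\tag{1.2}$$

Here $\Omega\subset\mathbb R^2$ is the interior of a simple closed polygon $\Gamma$, the data $f,y_z\in L^2(\Omega)$ are real, and $k,\gamma>0$. If lengths are measured in a unit $\rho$, the multiple reciprocity series sums to

$$\begin{aligned}G_t(r)&=-\frac1{2\pi}\sum_{j\ge0}\frac{(-k^2r^2/4)^j}{(j!)^2}\Big(\ln\frac r\rho-\sum_{i=1}^j\frac1i\Big)\\&=-\frac14Y_0(kr)+\Big(t+\frac{\ln(k/2)+C_E}{2\pi}\Big)J_0(kr),\qquad t=\frac{\ln\rho}{2\pi},\end{aligned}\tag{1.3}$$

where $C_E$ is Euler's constant. We call $t$ the *scale*. The kernel of [11] has $t=0$, and using $G_t$ amounts to running that algorithm on the equivalent problem with parameters $(\Omega/\rho,\rho k,\gamma/\rho^4)$.

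The exact control is independent of $t$, whereas the discrete state solver has poles in $t$. We ask whether the computed control converges uniformly through these poles. For continuous elements of degree $l\ge1$ and exact integration, the answer depends on convexity.

On a convex polygon it does, uniformly over all scales and all bounded ranges of $k$. True and spurious resonances are included. For smooth solutions the uniform order is $h^{l+1/2}$.

When $k^2$ is not a Dirichlet eigenvalue we prove two converses, using suitably chosen meshes. First, the order $h^{l+1/2}$ cannot be improved, although it is two powers of $h$ below the order at a fixed regular scale. Second, uniform convergence fails on every nonconvex polygon. To our knowledge these are the first error estimates for this method that remain valid where its Galerkin matrix is singular.

Section 2 writes the optimality system as an orthogonal decomposition. Section 3 formulates the discrete problem at every scale and treats the conjugate gradient iteration. Sections 4 and 5 contain the upper and lower error estimates, and Section 6 gives two examples.

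## 2. Optimality system

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Let

$$D=\{w\in H^1_0(\Omega):\Delta w\in L^2(\Omega)\},\qquad D_0=H^2(\Omega)\cap H_0^1(\Omega).$$

The operator $A=\Delta+k^2$ is self-adjoint on $D$. At a reentrant corner with interior angle $\pi/\beta_j$, where $\frac12<\beta_j<1$, put $s_j=\chi_j(r)r^{\beta_j}\sin\beta_j\vartheta$ in local polar coordinates. The cutoffs $\chi_j$ equal one near the corners and have small disjoint supports. By [9, Chapter 2], every $w\in D$ has a unique decomposition

$$w=w_0+\sum_jc_j(w)s_j,\quad w_0\in D_0,\qquad \|w_0\|_{H^2}+\sum_j|c_j(w)|\le C(\|w\|+\|\Delta w\|).\tag{2.1}$$

In particular $D=D_0$ if $\Omega$ is convex.

On $L^2(\Omega)\times L^2(\Omega)$ define

$$\|(w,v)\|_\gamma^2=\|w\|^2+\gamma\|v\|^2,\qquad \mathcal R(w,v)=(\gamma v,-w).$$

Then $\|\mathcal Rg\|_\gamma=\sqrt\gamma\,\|g\|_\gamma$ and $2J(u,y)=\|(y,f+u)-(y_z,f)\|^2_\gamma$.

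**Theorem 2.1.** *For every $k\geq0$, problem* (1.1)–(1.2) *has a unique solution. It is characterized by $y,u\in D$ and*

$$Ay=f+u,\qquad \gamma Au=y_z-y.\tag{2.2}$$

*The map $k\mapsto(y,u)$ is continuous in the graph norm of $D\times D$.*

**Proof.** The minimizer $(y,f+u)$ is the orthogonal projection of $(y_z,f)$ onto the graph $\mathcal M$ of $A$. Self-adjointness means that $\mathcal M^\perp=\mathcal R\mathcal M$. Hence the minimizer is characterized by

$$(y_z,f)=(y,Ay)+\mathcal R(u,Au),\tag{2.3}$$

which is (2.2). In its familiar complex form, (2.2) reads $(A+i\gamma^{-1/2})(y+i\gamma^{1/2}u)=f+i\gamma^{-1/2}y_z$. Continuity follows from the resolvent identity. □

**Lemma 2.1.** *Let $\mathcal N,\mathcal N'$ be closed subspaces with $\mathcal N^\perp\subset\mathcal R\mathcal N$ and $\mathcal R\mathcal N'\subset\mathcal N'^\perp$. Let $g,g'$ be the orthogonal projections of $z$ onto them, and write $z=g+\mathcal R\tilde g$ with $\tilde g\in\mathcal N$. Then*

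$$\|g-g'\|_\gamma^2\le\operatorname{dist}(g,\mathcal N')^2+\gamma\operatorname{dist}(\tilde g,\mathcal N')^2.$$

**Proof.** Let $P$ be the projection onto $\mathcal N'$. Since $P\mathcal RP=0$,

$$g'-g=P\mathcal R(\tilde g-P\tilde g)-(g-Pg).$$

The two terms on the right are orthogonal. □

## 3. Conjugate gradient-boundary element algorithm at an arbitrary scale

### 3.1. MRBEM formulations

Let $X=H^{-1/2}(\Gamma)$, with duality pairing $\langle\cdot,\cdot\rangle$, and set

$$Wv(x)=\int_\Omega G_t(|x-\xi|)v(\xi)\,d\xi,\qquad S\sigma(x)=\int_\Gamma G_t(|x-\eta|)\sigma(\eta)\,d\Gamma_\eta,\qquad b_t(\sigma,\sigma')=\langle\sigma',S\sigma\rangle.$$

The kernel $G_t$ differs from the outgoing fundamental solution by a multiple of $J_0(kr)$, so the following standard facts apply [12, Chapters 6, 7 and 9]. The operator $W$ is compact and self-adjoint on $L^2(\Omega)$. The operator $S:X\to H^1_{\rm loc}(\mathbb R^2)$ is continuous. The function $S\sigma$ solves the homogeneous Helmholtz equation off $\Gamma$, and its interior normal derivative minus its exterior one is $\sigma$. The symmetric form $b_t$ is the sum of a coercive and a compact form. For $w\in D$, Green's formulas give

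$$w=S\partial_nw-WAw\ \text{ in }\Omega,\qquad (Aw,\phi)=\langle\partial_nw,\phi\rangle,\tag{3.1}$$

where $\phi\in H^1(\Omega)$ is any solution of $\Delta\phi+k^2\phi=0$.

Every mesh of $\Gamma$ has the vertices among its nodes, and $h$ is its largest element length. Unless stated otherwise, $\Phi_h$ consists of the continuous piecewise polynomials of degree $l\geq1$. For a source $v\in L^2(\Omega)$, the discrete state equation is

$$\sigma_h\in\Phi_h,\qquad b_t(\sigma_h,\sigma')=(v,S\sigma')\quad\forall\sigma'\in\Phi_h,\qquad w_h=S\sigma_h-Wv.\tag{3.2}$$

This is the scheme of [11], with the sign of the volume potential taken from (3.1). As in the error analysis there, domain integrals are exact.

Let $\mathcal M_h$ be the set of all pairs $(w_h,v)$ satisfying (3.2). The *discrete optimal pair* $(y_h,u_h)$ minimizes $J$ subject to $(y_h,f+u_h)\in\mathcal M_h$. If the Galerkin matrix is invertible, (3.2) defines an operator $w_h=T_hv$, and CGM+MRBEM is the conjugate gradient iteration for

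$$(\gamma+T_h^2)u_h=T_h(y_z-T_hf).\tag{3.3}$$

The next lemma shows that $(y_h,u_h)$ exists and is unique whether or not the matrix is invertible. Put

$$Y_h=\{w\in D:\partial_nw\in\Phi_h\}.$$

**Lemma 3.1.** *For every finite-dimensional $\Phi_h\subset X$, the space $\mathcal M_h$ is closed, $\mathcal R\mathcal M_h\subset\mathcal M_h^\perp$, and $(w,Aw)\in\mathcal M_h$ for all $w\in Y_h$.*

**Proof.** The closed space $\{(-Wv,v):v\perp S\Phi_h\}$ has finite codimension in $\mathcal M_h$, so $\mathcal M_h$ is closed. Two solutions of (3.2) satisfy

$$(w_h,v')=b_t(\sigma_h',\sigma_h)-(Wv,v')=(v,w_h'),$$

which is the asserted orthogonality. For $w\in Y_h$, take the trace in the first formula of (3.1). This gives (3.2) with $\sigma_h=\partial_nw$. □

**Lemma 3.2.** *Suppose that $\tau\in X$, that $S\tau=0$ in $\Omega$, and that $\tau$ is a polynomial on some segment of $\Gamma$. Then $\tau=0$.*

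**Proof.** Choose coordinates in which the segment lies on $x_2=0$ and $n=(0,1)$, and let $\tau=p(x_1)$ there. In the exterior, $U=S\tau$ has Cauchy data $(0,-p)$ on the segment. The series

$$Z(x)=\sum_{j\ge0}\frac{(-1)^jx_2^{2j+1}}{(2j+1)!}(\partial_1^2+k^2)^jp(x_1)$$

converges everywhere, because $\partial_1^2+k^2$ acts on a finite-dimensional space of polynomials. It solves the Helmholtz equation and has Cauchy data $(0,p)$ on the whole line.

The exterior is connected, so unique continuation gives $U=-Z$ there. Since $\nabla U\to0$ at infinity, $p=0$. Hence $U=0$, and $\tau=0$ by the jump relation. □

If $\tau_h\in\Phi_h$ is a nonzero null vector of the Galerkin matrix, we call $\phi_h=S\tau_h|_\Omega$ a *null state*. By Lemma 3.2, $\phi_h\ne0$. Testing (3.2) with $\tau_h$ gives $(f+u_h,\phi_h)=0$, and therefore

$$(u-u_h,\phi_h)=(Ay,\phi_h)=\langle\partial_ny,\phi_h\rangle.\tag{3.4}$$

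**Theorem 3.1.** *Fix the mesh.*

(i) *The map $(f,y_z)\mapsto(y_h,u_h)$ depends continuously on $(k,t)$ in operator norm. The maps obtained by truncating* (1.3) *after $n$ terms converge to it as $n\to\infty$, locally uniformly in $(k,t)$.*

(ii) *Let $\phi_h$ be a null state at the scale $t_h$, and let $(v,\phi_h)\ne0$. Then $\|T_hv\|\to\infty$ as $t\to t_h$ through scales with an invertible matrix.*

**Proof.** (i) Take $(v,\sigma_h)\in L^2(\Omega)\times\Phi_h$ as the unknown. By Lemma 3.2, $S:\Phi_h\to L^2(\Omega)$ is injective. Thus the quadratic form $\|S\sigma_h-Wv\|^2+\gamma\|v\|^2$ is coercive, and the linear constraint in (3.2) is surjective. The Lagrange system is therefore invertible. Its coefficients depend continuously on the kernel, and the remainder of (1.3) tends to zero uniformly on bounded sets.

(ii) Otherwise $T_hv$, and hence $\sigma_h$, is bounded along a sequence of scales. A limit point solves (3.2) at $t_h$, which forces $(v,\phi_h)=0$. □

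### 3.2. Conjugate gradient iteration

Near a singular matrix the condition number of (3.3) is unbounded. The eigenvalue removal argument of Axelsson and Lindskog [1] shows that this costs only a bounded number of iterations.

**Theorem 3.2.** *Fix $\gamma$, and let $(k,t)$ range over a compact subset of $(0,\infty)\times\mathbb R$. There are $m$, $C$ and $q<1$ such that, for every mesh with an invertible matrix, the iterates started at zero satisfy in exact arithmetic*

$$\|u_h^{(i)}-u_h\|\le Cq^i(\|f\|+\|y_z\|),\qquad i\ge m.$$

**Proof.** By compactness it suffices to work near one point $(k,t)$. There $b_t$ becomes uniformly coercive after adding a fixed symmetric form of finite rank $m$. This changes the inverse Galerkin matrix by rank at most $m$. Hence the compact self-adjoint operator $T_h$ is the sum of an operator of norm at most $\Lambda$ and one of rank at most $m$, with $\Lambda$ independent of the mesh.

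Consequently at most $m$ eigenvalues $\lambda_j$ of $\gamma+T_h^2$ lie above $[\gamma,\gamma+\Lambda^2]$. In the minimization property of conjugate gradients, use $\prod_j(1-\lambda/\lambda_j)$ times the normalized Chebyshev polynomial of degree $i-m$ for this interval. The first factor has modulus at most one on the interval, so

$$\sqrt\gamma\,\|u_h^{(i)}-u_h\|\le2\sqrt{\gamma+\Lambda^2}\;q^{i-m}\|u_h\|.$$

Finally $(0,0)\in\mathcal M_h$ gives $\gamma\|u_h\|^2\le\|y_z\|^2+\gamma\|f\|^2$. □

## 4. Uniform error estimates

For $w\in D$ define

$$E_h(w)^2=\inf_{\tilde w\in Y_h}\big(\|w-\tilde w\|^2+\gamma\|A(w-\tilde w)\|^2\big).$$

This quantity does not involve the kernel. The following estimate is in the spirit of the common core criterion for strong resolvent convergence [16, Theorem VIII.25].

**Theorem 4.1.** *For every polygon, all $k,\gamma>0$, all $t\in\mathbb R$ and every finite-dimensional $\Phi_h\subset X$,*

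$$\|y-y_h\|^2+\gamma\|u-u_h\|^2\le E_h(y)^2+\gamma E_h(u)^2.\tag{4.1}$$

**Proof.** Apply Lemma 2.1 to $\mathcal M$, $\mathcal M_h$ and (2.3). By Lemma 3.1, $\operatorname{dist}((w,Aw),\mathcal M_h)\le E_h(w)$. □

To estimate $E_h$, identify a side $\Gamma_j$ with $(0,L)$. Let $\tilde H^{1/2}(\Gamma_j)$ consist of the functions whose extension by zero belongs to $H^{1/2}(\mathbb R)$. The space $C_c^\infty(\Gamma_j)$ is dense in it.

The map $w\mapsto\partial_nw|_{\Gamma_j}$ is bounded from $D_0$ to $\tilde H^{1/2}(\Gamma_j)$. Indeed, near a vertex choose a constant vector $\xi$ with $\xi\cdot n=1$ on $\Gamma_j$ and $\xi\cdot n=0$ on the adjacent side. The trace of $\xi\cdot\nabla w\in H^1(\Omega)$ is then locally the required extension by zero. In particular, $\partial_n:D_0\to H^{1/2}(\Gamma)$ is bounded.

**Lemma 4.1.** *Let $\psi\in\tilde H^{1/2}(\Gamma_j)$ and $\kappa\ge1$. There is $z\in D_0$ with $\partial_nz=\psi$ on $\Gamma_j$, $\partial_nz=0$ on the other sides, and*

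$$\|\Delta z\|+\kappa^2\|z\|\le C(\Omega)\big(\|\psi\|_{H^{1/2}(\mathbb R)}+\kappa^{1/2}\|\psi\|_{L^2}\big).$$

**Proof.** Let $\Gamma_j=(0,L)\times\{0\}$, with $\Omega$ locally above it. By a fixed partition of unity and symmetry, assume that $\operatorname{supp}\psi\subset[0,2L/3]$. Choose $M$ large and then $\delta_0$ small, so that

$$\{0<x_2\le\delta_0,\ Mx_2\le x_1\le2L/3+2Mx_2\}\subset\Omega.$$

Take $\zeta\in C_c^\infty(M,2M)$ with integral one, and $\chi\in C_c^\infty(-1,1)$ equal to one near zero. With $\delta=\delta_0/\kappa$, put

$$z(x)=-x_2\,\chi(x_2/\delta)\int\psi(x_1-sx_2)\zeta(s)\,ds,\qquad x_2>0.$$

This function vanishes outside the displayed set, and we extend it by zero to $\Omega$. It has the required traces.

Its Fourier transform in $x_1$ is $-\chi(x_2/\delta)\,\xi^{-1}Z(x_2\xi)\hat\psi(\xi)$, where $Z(s)=s\hat\zeta(s)$ is a Schwartz function. Consider the multipliers of $\hat\psi$ in the second derivatives of $z$. Those without a derivative of $\chi$ have squared $L^2(dx_2)$ norm at most $C|\xi|$. The others are bounded by $C/\delta$ and supported in $x_2\le\delta$. Plancherel's theorem gives

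$$\|\nabla^2z\|^2\le C\big(\|\psi\|^2_{H^{1/2}}+\delta^{-1}\|\psi\|_{L^2}^2\big),\qquad\|z\|^2\le C\delta^3\|\psi\|_{L^2}^2.\qquad\square$$

**Theorem 4.2.** (i) *If $\Omega$ is convex, then for all $f,y_z\in L^2(\Omega)$ and $K>0$,*

$$\sup_{0<k\le K}\ \sup_{t\in\mathbb R}\big(\|y-y_h\|+\|u-u_h\|\big)\to0\qquad(h\to0).$$

*The same holds on any polygon if the functions $\partial_ns_j$ are added to $\Phi_h$.*

(ii) *Suppose that $y,u\in D_0$ have normal derivatives in $H^m$ on each side, for an integer $1\le m\le l+1$. Let $|\cdot|_m$ be the sum of the $H^m$ seminorms over the sides, and let $\kappa=\max\{1,k,\gamma^{-1/4}\}$. Then for every mesh and all $k,\gamma,t$,*

$$\gamma^{-1/2}\|y-y_h\|+\|u-u_h\|\le C(1+\kappa h)^{1/2}h^{m-1/2}\big(|\partial_ny|_m+\sqrt\gamma\,|\partial_nu|_m\big),\tag{4.2}$$

*where $C$ depends only on $\Omega$ and $l$.*

**Proof.** Let $w\in D_0$, and let $\sigma_h\in\Phi_h$ vanish at the vertices. Subtract from $w$ the liftings of $\psi_j=(\partial_nw-\sigma_h)|_{\Gamma_j}$ given by Lemma 4.1. The result lies in $Y_h$, so

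$$E_h(w)\le C\sqrt\gamma\sum_j\big(\|\psi_j\|_{H^{1/2}(\mathbb R)}+\kappa^{1/2}\|\psi_j\|_{L^2}\big).\tag{4.3}$$

Under the assumptions of (ii), $\partial_nw$ vanishes at the vertices, since a function with a jump is not in $H^{1/2}$. Let $\sigma_h$ be its nodal interpolant. Then $\psi_j\in H_0^1(\Gamma_j)$ and

$$\|\psi_j\|_{L^2}+h\|\psi_j'\|_{L^2}\le Ch^m|\partial_nw|_m.$$

Interpolation between $L^2$ and $H^1$, followed by (4.3) and (4.1), proves (4.2).

By density, (4.3) also gives

$$E_h(w)\to0\qquad\text{for every }w\in D_0,\text{ on every polygon}.\tag{4.4}$$

For $k\le K$ the seminorms $E_h$ are uniformly bounded by the graph norm. The convergence is therefore uniform for such $k$ and for $w$ in compact subsets of $D_0$. By Theorem 2.1, the solutions for $0\le k\le K$ form a compact set. This proves (i) for convex polygons. In the enriched case $s_j\in Y_h$, so $E_h(w)=E_h(w_0)$ in (2.1), and the same argument applies. □

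## 5. Lower error estimates

Throughout this section $k$ and $\gamma$ are fixed, and **$k^2$ is not a Dirichlet eigenvalue of $-\Delta$ in $\Omega$**.

### 5.1. Degenerate scales

A scale is called *degenerate* if $b_t$ has a nontrivial null space in $X$. By (1.3), $b_t=b_0+t\dot b$, where

$$\dot b(\sigma,\sigma)=\frac1{2\pi}\int_{|\omega|=1}|\langle\sigma,e^{-ik\omega\cdot x}\rangle|^2\,d\omega.$$

This pencil is formed from the real and imaginary parts of the outgoing single-layer operator. A related analysis of these parts underlies the inside-outside duality of Eckmann and Pillet [7].

**Lemma 5.1.** *The form $b_t$ is coercive for large $t$, and the degenerate scales form a sequence tending to $-\infty$. Let $N$ be the null space at one of them.*

(i) *The space $N$ is finite-dimensional and contained in $L^2(\Gamma)$. Its nonzero elements are analytic on each open side and are not polynomials on any segment.*

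(ii) *Let $r$ be the distance from a vertex along an adjacent side. There are $\nu\in\mathbb R$ and a nonzero linear functional $F$ on $N$ such that*

$$\tau^{(l+1)}(r)=(F(\tau)+o(1))\,r^\nu\qquad(r\to0,\ \tau\in N).\tag{5.1}$$

**Proof.** If $\dot b(\sigma,\sigma)=0$, the outgoing single-layer potential of $\sigma$ has zero far field. By Rellich's lemma it vanishes outside $\Omega$. It then vanishes inside by the assumption on $k$, so $\sigma=0$.

Suppose that no $b_t$ is coercive. There are unit vectors $\sigma_n$ with $b_n(\sigma_n,\sigma_n)\le1/n$. Then $\dot b(\sigma_n,\sigma_n)\to0$, so $\sigma_n\rightharpoonup0$. Since $b_0$ is coercive up to a compact form, $\liminf b_0(\sigma_n,\sigma_n)>0$. This contradicts $b_0\le b_n$.

Fix a coercive form $a=b_{t_*}$ as the inner product of $X$, and define $B$ by $a(B\sigma,\sigma')=\dot b(\sigma,\sigma')$. The operator $B$ is compact, self-adjoint, positive and injective, and

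$$b_t(\sigma,\sigma')=a\big(\sigma-(t_*-t)B\sigma,\sigma'\big).\tag{5.2}$$

The degenerate scales are thus $t_*-1/\mu$, where $\mu$ runs through the eigenvalues of $B$. The null spaces are the eigenspaces.

For $\tau\in N$, the potential $U=S\tau$ vanishes on $\Gamma$, hence in $\Omega$. Odd reflection of the exterior solution shows that $\tau$ is analytic on the open sides. Lemma 3.2 excludes polynomials.

At a vertex with exterior angle $\pi/\beta'$, where $\beta'>\frac12$, separation of variables gives $U=\sum_{m\ge1}d_mJ_{m\beta'}(kr)\sin m\beta'\vartheta$ in the exterior. For small $r$, the function $\tau$ is therefore an absolutely convergent series in the powers $r^{m\beta'+2i-1}$, with $m\ge1$ and $i\ge0$. No nonzero element of $X$ is supported at the vertices, so $\tau\in L^2(\Gamma)$.

Differentiate this series $l+1$ times, and let $\nu$ be the least exponent whose coefficient does not vanish identically on $N$. It exists because $\tau$ is not a polynomial. This proves (5.1). □

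Since $\dot b$ is positive definite on $\Phi_h$, every mesh has a nonempty finite set of scales with a singular matrix. By Theorem 3.1, **$\sup_t\|T_h\|=\infty$ on every mesh**.

The constant one in (4.1) is also optimal. Given a null state, take $f=\phi_h$ and $y_z=A^{-1}\phi_h$, so that $u=0$. By (3.4), the left side of (4.1) is at least $\gamma\|\phi_h\|^2$. The right side is at most $\|y_z\|^2+\gamma\|\phi_h\|^2$. Now let $\gamma\to\infty$.

Fix a degenerate scale $t_0=t_*-1/\mu$, with null space $N$. Let $P_h$ and $\Pi$ be the $a$-orthogonal projections onto $\Phi_h$ and $N$, and put

$$Q_h=\mathrm{Id}-P_h,\qquad\epsilon_h=\|Q_h\Pi\|.$$

The next lemma constructs null states by the usual Galerkin eigenvector argument (see [2]).

**Lemma 5.2.** *Let $\tau\in N$ and $\sigma\in X$. Suppose that, along a sequence of meshes with $h\to0$, there are $c>0$ and numbers $\alpha_h$ such that*

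$$\|Q_h\tau\|_a\ge c\,\epsilon_h>0,\qquad\|Q_h(\tau-\alpha_h\sigma)\|_a\le\tfrac12\|Q_h\tau\|_a.\tag{5.3}$$

*Then there are $c'>0$, scales $t_h\to t_0$ and null states $\phi_h$ at $t_h$ such that, for small $h$,*

$$|\langle g,\phi_h\rangle|\le\|Q_hg\|_a\quad\forall g\in X,\qquad|\langle\sigma,\phi_h\rangle|\ge c'\|Q_h\sigma\|_a.\tag{5.4}$$

**Proof.** Since $B$ is compact, $\delta_h=\|Q_hB\|\to0$ and $P_hBP_h\to B$ in norm. Thus $P_hBP_h$ has orthonormal eigenvectors $\tau_i\in\Phi_h$, $1\le i\le\dim N$, with eigenvalues $\mu_i\to\mu$.

Put $e_i=\mu_i^{-1}Q_hB\tau_i$. Then $e_i\to0$ and $(B-\mu_i)\tau_i=\mu_ie_i$. The operators $B-\mu_i$ are uniformly invertible on $N^\perp$, so $\|\tau_i-\Pi\tau_i\|_a\le C\|e_i\|_a$. Moreover,

$$e_i=\frac\mu{\mu_i}Q_h\Pi\tau_i+\frac1{\mu_i}Q_hB(\tau_i-\Pi\tau_i),$$

and the last term has norm at most $C\delta_h\|e_i\|_a$. It follows that

$$\|e_i\|_a\le C\epsilon_h,\qquad e_i=Q_h\Pi\tau_i+o(\epsilon_h).$$

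The vectors $\Pi\tau_i$ form an asymptotically orthonormal basis of $N$. Hence $Q_h\tau=\sum_i\xi_ie_i+o(\epsilon_h)$ with bounded coefficients $\xi_i$.

By (5.3), the lines through $Q_h\tau$ and $Q_h\sigma$ meet at an angle of at most $\pi/6$. Thus $|a(Q_h\tau,Q_h\sigma)|\ge\frac{\sqrt3}2c\,\epsilon_h\|Q_h\sigma\|_a>0$. For some $i$ we therefore have $e_i\ne0$ and

$$|a(e_i,Q_h\sigma)|\ge c'\|e_i\|_a\|Q_h\sigma\|_a.$$

Set $t_h=t_*-1/\mu_i$. By (5.2), $b_{t_h}(\tau_i,g)=-a(e_i,Q_hg)$ for every $g\in X$. So $\tau_i$ is a null vector of the Galerkin matrix, and $\phi_h=S\tau_i|_\Omega/\|e_i\|_a$ satisfies (5.4). □

We now describe the meshes. Let $I$ be a closed segment inside an open side, and let $h\le|I|/2$. An *$(I,h)$-mesh* has width $h$, has the endpoints of $I$ as nodes, and covers at least a quarter of $I$ by elements of length exactly $h$. Let $h'$ be its largest element length outside $I$. The rest of $I$ can be graded geometrically, so the ratios of neighbouring element lengths can be kept bounded however small $h'$ is.

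**Lemma 5.3.** *On every mesh,*

$$\|Q_hg\|_a\le Ch\|g\|_{H^{1/2}(\Gamma)}.\tag{5.5}$$

*If $g\in L^2(\Gamma)$ is of class $C^{l+1}$ on $I$, then on an $(I,h)$-mesh*

$$c_*\lambda\min_I|g^{(l+1)}|\le\|Q_hg\|_a\le C_*\lambda\max_I|g^{(l+1)}|+R,\qquad\lambda=h^{l+3/2}|I|^{1/2}.\tag{5.6}$$

*Here $c_*,C_*>0$ are independent of $g,I,h$, and $R\to0$ as $h'\to0$ for fixed $g,I,h$.*

**Proof.** Let $\pi_h$ be the $L^2(\Gamma)$ projection onto $\Phi_h$. Interpolation between $L^2$ and $H^1$ gives $\|g-\pi_hg\|_{L^2}\le Ch^{1/2}\|g\|_{H^{1/2}}$. By duality,

$$\|Q_hg\|_a\le C\|g-\pi_hg\|_{H^{-1/2}}\le Ch^{1/2}\|g-\pi_hg\|_{L^2}.$$

This proves (5.5). For the upper bound in (5.6), approximate $g$ on $I$ by its nodal interpolant. Outside $I$, continuous piecewise polynomials with the prescribed endpoint values approximate $g$ in $L^2$ as $h'\to0$.

For the lower bound, let $[x_i,x_i+h]$, $1\le i\le p$, be the elements of length $h$ in $I$. Fix $0\le\psi_0\in C_c^\infty(0,1)$ with integral one, and put

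$$\psi(x)=\sum_i\psi_0^{(l+1)}\big((x-x_i)/h\big).$$

Then $\psi$ is $L^2$-orthogonal to $\Phi_h$, and $\|\psi\|_{H^{1/2}}\le C\|\psi\|_{L^2}^{1/2}\|\psi\|_{H^1}^{1/2}\le Cp^{1/2}$. We may assume that $g^{(l+1)}$ has one sign on $I$. Integration by parts gives

$$|\langle Q_hg,\psi\rangle|=|\langle g,\psi\rangle|\ge p\,h^{l+2}\min_I|g^{(l+1)}|.$$

Since $ph\ge|I|/4$, the result follows. □

### 5.2. Convex polygons

**Theorem 5.1.** *Let $\Omega$ be convex, let $k^2$ not be a Dirichlet eigenvalue, and let $t_0$ be any degenerate scale. There are fixed data with $f,y_z,y,u\in C^\infty(\overline\Omega)$, meshes with $h\to0$, and scales $t_h\to t_0$ for which*

$$\|u-u_h\|\ge c\,h^{l+1/2},\qquad c>0.$$

*The scales can be chosen so that all the Galerkin matrices are invertible.*

**Proof.** Take $0\ne\tau\in N$. By Lemma 5.1 there is a segment $I$ on which $\tau^{(l+1)}$ has no zero. Choose a smooth $\sigma$, compactly supported in that side, with $\sigma=\tau$ on $I$. Choose $y\in C^\infty(\overline\Omega)$ with $y=0$ and $\partial_ny=\sigma$ on $\Gamma$. For $f=Ay$ and $y_z=y$, the optimal pair is $(y,0)$.

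Use $(I,h)$-meshes. For each $h$, take $h'$ so small that the remainders in (5.6) for $\tau-\sigma$ and for a basis of $N$ are at most $h^{l+2}$. Then

$$\epsilon_h\le Ch^{l+3/2},\qquad\|Q_h\tau\|_a,\ \|Q_h\sigma\|_a\ge ch^{l+3/2},\qquad\|Q_h(\tau-\sigma)\|_a\le h^{l+2}.$$

Lemma 5.2 applies with $\alpha_h=1$. For $w\in D=D_0$, formulas (3.1), (5.4) and (5.5) give

$$|(Aw,\phi_h)|\le\|Q_h\partial_nw\|_a\le Ch\|Aw\|.$$

Since $A$ is onto, $\|\phi_h\|\le Ch$. By (3.4) and (5.4),

$$\|u-u_h\|\ge\frac{|\langle\sigma,\phi_h\rangle|}{\|\phi_h\|}\ge c\,h^{l+1/2}.$$

Each mesh has only finitely many singular scales. By Theorem 3.1(i), a sufficiently small change of $t_h$ makes the matrix invertible and preserves the bound with $c/2$. □

For comparison, fix a nondegenerate scale and a smooth $w\in D_0$. Classical Galerkin theory [17] gives a flux error $O(h^{l+3/2})$ in $X$. The duality argument just used then gives $\|T_hAw-w\|=O(h^{l+5/2})$, and Lemma 2.1 transfers this order to the control. Uniformity in the scale thus lowers the guaranteed order by exactly two.

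### 5.3. Nonconvex polygons

Select a reentrant corner, give it the index 1, and write $\beta=\beta_1$. By (2.1) there is a unique nonzero $\phi\in L^2(\Omega)$, the dual singular function, such that

$$(Aw,\phi)=c_1(w)\qquad\forall w\in D.\tag{5.7}$$

It solves the homogeneous Helmholtz equation in $\Omega$.

**Theorem 5.2.** *Let $\Omega$ be nonconvex, let $k^2$ not be a Dirichlet eigenvalue, and let $t_0$ be any degenerate scale. There are meshes with $h\to0$ and scales $t_h\to t_0$, all with invertible Galerkin matrices, such that for all $f,y_z\in L^2(\Omega)$,*

$$\liminf_{h\to0}\|u-u_h\|\ge\frac{|c_1(y)|}{\|\phi\|}.\tag{5.8}$$

*The right side is positive for all data outside a closed hyperplane. If there is exactly one reentrant corner, then $(y_h,u_h)$ converges in $L^2\times L^2$ to the minimizer of $J$ under the constraints*

$$y\in D_0+\mathbb R\phi,\qquad\Delta y+k^2y=f+u\ \text{ in }\Omega.\tag{5.9}$$

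**Proof.** Let $\sigma=\partial_ns_1$. On a side adjacent to the corner, $\sigma=-\beta r^{\beta-1}$ for small $r$. Thus $\sigma^{(l+1)}$ is a nonzero multiple of $r^{\beta-l-2}$. Choose $\tau\in N$ with $F(\tau)=1$ in (5.1). For $0<\theta\le1$ and small $d>0$, put

$$I=\{d\le r\le(1+\theta)d\},\qquad h=\theta d/2,\qquad\alpha_h=d^\nu/\sigma^{(l+1)}(d).$$

On $I$, as $d\to0$, we have $|\tau^{(l+1)}|\ge2^{-|\nu|-1}d^\nu$ and

$$|(\tau-\alpha_h\sigma)^{(l+1)}|=d^\nu\big|(1+o(1))(r/d)^\nu-(r/d)^{\beta-l-2}\big|\le(C\theta+o(1))d^\nu,$$

with $C$ independent of $\theta$. The $(l+1)$st derivatives of a fixed basis of $N$ are $O(d^\nu)$ on $I$.

Fix $\theta$ so that $C_*C\theta\le2^{-|\nu|-3}c_*$. For each small $d$, take an $(I,h)$-mesh with $h'$ so small that the remainders in (5.6), for this basis and for $\tau-\alpha_h\sigma$, are at most $h\lambda d^\nu$. Then (5.6) gives both conditions in (5.3). It also gives

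$$\|Q_h\sigma\|_a\ge c\,h^{l+2}d^{\beta-l-2}\ge c\,h^\beta.$$

For $j\ne1$, the function $\partial_ns_j\in L^2(\Gamma)$ vanishes on $I$. Decreasing $h'$ if necessary, we also have $\|Q_h\partial_ns_j\|_a\le h$.

Let $t_h$ and $\phi_h$ be given by Lemma 5.2. By (2.1), (3.1), (5.4) and (5.5),

$$\big|(Aw,\phi_h)-c_1(w)\langle\sigma,\phi_h\rangle\big|\le Ch\|Aw\|\quad\forall w\in D,\qquad|\langle\sigma,\phi_h\rangle|\ge ch^\beta.$$

Comparing with (5.7), we obtain

$$\Big\|\frac{\phi_h}{\langle\sigma,\phi_h\rangle}-\phi\Big\|\le Ch^{1-\beta}\to0.\tag{5.10}$$

Now (3.4) and (5.7) give (5.8). The coefficient $c_1(y)$ is a bounded linear functional of the data. It equals one for $f=As_1$ and $y_z=s_1$, so its kernel is a closed hyperplane.

Suppose that there is just one reentrant corner. Then $AD_0=\phi^\perp$, and (5.9) says that $(y,f+u)$ belongs to the closed space

$$\mathcal M^\dagger=\{(A^{-1}v+\alpha\phi,\,v):v\perp\phi,\ \alpha\in\mathbb R\}.$$

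If $(p,q)\perp\mathcal M^\dagger$, then $p\perp\phi$ and $A^{-1}p+\gamma q\in\mathbb R\phi$. Hence $(p,q)=\mathcal R(-q,p/\gamma)\in\mathcal R\mathcal M^\dagger$.

The distance from each element of $\mathcal M^\dagger$ to $\mathcal M_h$ tends to zero. For $(w,Aw)$ with $w\in D_0$, this follows from (4.4). For $(\phi,0)$ it follows from (5.10), because $(\phi_h,0)\in\mathcal M_h$. Lemma 2.1, applied to $\mathcal M^\dagger$ and $\mathcal M_h$, proves the asserted convergence.

Finally, by Theorem 3.1(i), we can move $t_h$ by at most $h$ to a scale with an invertible matrix, changing the solution map by at most $h$ in norm. Both conclusions are preserved. □

The spaces $D_0$ and $D$ differ at a reentrant corner, so the Laplacian on $D_0$ has self-adjoint extensions other than the Dirichlet one. This goes back to Birman and Skvortsov [3]; see also Posilicano [15]. The same gap causes the Sapondzhyan paradox for hinged plates [13]. Theorem 5.2 shows that the boundary element control algorithm can select one of these other extensions.

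## 6. Examples

**Example 6.1.** Consider the exact solution used in [11] on the unit square,

$$y=\sin\pi x_1\sin\pi x_2,\qquad u=\sin2\pi x_1\sin2\pi x_2,\qquad\gamma=1.$$

For any $k>0$ it corresponds to $f=(k^2-2\pi^2)y-u$ and $y_z=y+(k^2-8\pi^2)u$. With continuous linear elements, (4.2) gives

$$\|u-u_h\|\le C(1+kh)^{1/2}h^{3/2}$$

with an absolute constant. This holds for every mesh and scale, including at the resonances $k^2=2\pi^2$ and $k^2=8\pi^2$.

**Example 6.2.** Let $\Omega$ be L-shaped, so that $\beta=2/3$, and let $k^2$ not be a Dirichlet eigenvalue. For $y_z=s_1$ and $f=As_1$, the target is reached with $u=0$ at zero cost. Along the meshes and scales of Theorem 5.2, the computed controls converge to a control of norm at least $1/\|\phi\|$. After $\partial_ns_1$ is added to $\Phi_h$, (4.1) gives $u_h=0$ on every mesh and at every scale.

## 7. Conclusions

We have analysed CGM+MRBEM at and near singular Galerkin matrices, for polygons and continuous elements.

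(1) The computed control satisfies (4.1) without any stability of the state solver. On convex polygons it converges uniformly in the unit of length and on bounded ranges of the wave number.

(2) If $k^2$ is not a Dirichlet eigenvalue, convergence uniform in the unit holds for all data and all mesh sequences with $h\to0$ if and only if the polygon is convex. The optimal uniform order for smooth solutions is then $h^{l+1/2}$. On nonconvex polygons, adding the singular fluxes restores uniform convergence.

The lower bounds vary the scale at a fixed wave number and use meshes that are not quasi-uniform. We have not decided whether the wrong limit can occur on quasi-uniform meshes. Truncation of the series is treated only for a fixed mesh, in Theorem 3.1. The piecewise constant elements and the domain quadrature used in the experiment of [11] are not covered.

## References

[1] O. Axelsson, G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, Numer. Math. 48 (1986) 499–523.

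[2] I. Babuška, J. Osborn, Eigenvalue problems, in: Handbook of Numerical Analysis, vol. II, North-Holland, Amsterdam, 1991, pp. 641–787.

[3] M.Sh. Birman, G.E. Skvortsov, On square summability of highest derivatives of the solution of the Dirichlet problem in a domain with piecewise smooth boundary, Izv. Vyssh. Uchebn. Zaved. Mat. (1962), no. 5 (in Russian).

[4] T. Chaumont-Frelet, S. Sauter, On singular Galerkin discretizations for three models in high-frequency scattering, arXiv:2602.03428, 2026.

[5] I.L. Chen, J.T. Chen, S.R. Kuo, M.T. Liang, A new method for true and spurious eigensolutions of arbitrary cavities using the combined Helmholtz exterior integral equation formulation method, J. Acoust. Soc. Am. 109 (2001) 982–998.

[6] J.T. Chen, S.R. Kuo, I.L. Chung, C.X. Huang, Study on the true and spurious eigensolutions of two-dimensional cavities using the dual multiple reciprocity method, Eng. Anal. Bound. Elem. 27 (2003) 655–670.

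[7] J.-P. Eckmann, C.-A. Pillet, Spectral duality for planar billiards, Comm. Math. Phys. 170 (1995) 283–313.

[8] F. Gaspoz, C. Kreuzer, A. Veeser, W. Wollner, Quasi-best approximation in optimization with PDE constraints, Inverse Problems 36 (2020) 014004.

[9] P. Grisvard, Singularities in Boundary Value Problems, Masson, Paris, 1992.

[10] S.R. Kuo, J.T. Chen, C.X. Huang, Analytical study and numerical experiments for true and spurious eigensolutions of a circular cavity using the real-part dual BEM, Internat. J. Numer. Methods Engrg. 48 (2000) 1401–1422.

[11] B. Li, S. Liu, Conjugate gradient-boundary element solution for distributed elliptic optimal control problems, J. Math. Anal. Appl. 335 (2007) 1219–1237.

[12] W. McLean, Strongly Elliptic Systems and Boundary Integral Equations, Cambridge University Press, Cambridge, 2000.

[13] S.A. Nazarov, G. Sweers, A hinged plate equation and iterated Dirichlet Laplace operator on domains with concave corners, J. Differential Equations 233 (2007) 151–180.

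[14] A.J. Nowak, C.A. Brebbia, Solving Helmholtz equation by boundary elements using multiple reciprocity method, in: Computers and Experiments in Fluid Flow, CMP, Southampton, 1989, pp. 265–270.

[15] A. Posilicano, On the many Dirichlet Laplacians on a non-convex polygon and their approximations by point interactions, J. Funct. Anal. 265 (2013) 303–323.

[16] M. Reed, B. Simon, Methods of Modern Mathematical Physics I: Functional Analysis, Academic Press, New York, 1980.

[17] S.A. Sauter, C. Schwab, Boundary Element Methods, Springer, Berlin, 2011.

[18] Y. Yan, I.H. Sloan, On integral equations of the first kind with logarithmic kernels, J. Integral Equations Appl. 1 (1988) 549–579.
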